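\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Nc}{{\mathcal N}}
\newcommand{\Qc}{{\mathcal Q}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Yc}{{\mathcal Y}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Csf}{{\mathsf C}}
\newcommand{\Dsf}{{\mathsf D}}
\newcommand{\Gsf}{{\mathsf G}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}

\begin{document}

\title{A Short Proof of the Asymmetric Coded Placement Bound for
Combination Networks with End-User Caches}
\author{Claude}
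\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combination network, a server reaches cache-equipped users through
$\Hsf$ relays that have no caches, with one user attached to every set of
$\rsf$ relays. Wan, Ji, Piantanida and Tuninetti found a cache size that
suffices for each integer coded caching gain up to
$\binom{\Hsf-1}{\rsf-1}$. This paper derives their theorem, for all
parameters, by a short reduction to the shared-link problem. Every relay
runs the unmodified Maddah-Ali--Niesen scheme on a common family of
Reed--Solomon symbols, and addresses each of its users by the set of that
user's other relays. One observation about these addresses gives both
decodability and the memory bound. At each such gain, the cache used is
also no larger than in the same authors' refined scheme or in the scheme
of Zewail and Yener, and for some parameters it is smaller than both.
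\end{abstract}

\section{Introduction}
\label{sec:intro}
Caches at the users allow part of the traffic to be moved away from busy
hours. In the {\it placement phase}, the caches are filled before any
request is known. In the {\it delivery phase}, every user asks for a file
and the server supplies what is missing. For a single {\it shared link},
Maddah-Ali and Niesen (MAN)~\cite{man} showed how to arrange the caches so
that each transmission serves several users at once.

The {\it combination network}~\cite{ji} puts $\Hsf$ relays between the
server and the users, and has one user for each $\rsf$-subset of relays.
Each relay looks like a shared link to its own users. The difficulty is
that one cache has to work with $\rsf$ such links.

\paragraph*{\textbf{Past Work (for combination networks)}}
Zewail and Yener~\cite{zy} encode each file by a Maximum Distance
Separable (MDS) code, give the relays disjoint parts of the codeword, and
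run the MAN scheme at each relay. Wan, Ji, Piantanida and
Tuninetti~\cite{wjpt} instead index the MDS symbols by collections of
$(\rsf-1)$-subsets of relays and adapt the delivery of~\cite{srds}. Their
main theorem, Thm.~\ref{thm:main} below, is tight for large caches. Its
proof first fixes the placement, and then works out which symbols can be
delivered to each user and in which messages. Their companion
paper~\cite{wtjp} obtains a different bound by merging those symbols
of~\cite{zy} that are stored by the same set of users.

For the largest gain, Yan, Wigger and Yang~\cite[Sec.~V]{ywy} gave a short
proof with uncoded placement, together with the optimality statement in
Thm.~\ref{thm:opt}. Their construction is related to the strong edge
colorings of subset graphs in~\cite{qb}; see also~\cite{clzw}. For the
full range of gains, we know of no proof other than the original one.

\paragraph*{\textbf{Contributions}}
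We prove the main theorem of~\cite{wjpt} without designing a placement
rule or a delivery algorithm for the network. The relays run MAN schemes
on overlapping sets of symbols, and a user stores just what its own relays
require. It remains to check that no symbol reaches a user twice and that
the cache is small enough. Both facts follow from the one-line
observation~\eqref{eq:key}.

The indexing of the symbols comes from~\cite{wjpt}, and the multicast
messages that result have the same form as there. Running MAN at each
relay on MDS symbols comes from~\cite{zy}, and the view that relays should
share such symbols is explicit in~\cite{wtjp}. Our contribution is the
reduction that joins these ideas, and the smaller caches to which it can
lead.

Section~\ref{sec:model} sets up the problem and states the theorems.
Section~\ref{sec:proof} contains the whole proof of the main theorem.
Section~\ref{sec:improve}, which that proof does not use, computes the
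exact cache size of our scheme.

\section{System Model and Main Results}
\label{sec:model}
Sets are written in calligraphic type and system parameters in sans-serif
type. We write $[n]:=\{1,\ldots,n\}$, use $\oplus$ for bit-wise XOR, and
put $\binom{x}{y}=0$ when $x<y$.

\subsection{System Model}
Let $1\le\rsf\le\Hsf$. The server of an $(\Hsf,\rsf,\Msf,\Nsf)$
combination network holds independent files $F_1,\ldots,F_\Nsf$ of $\Bsf$
uniform bits each, and has a separate noiseless link to each of $\Hsf$
relays. There are $\Ksf:=\binom{\Hsf}{\rsf}$ users. User $k$ has a
separate noiseless link from each relay in a set $\Hc_k$, and the sets
$\Hc_k$ run through the $\rsf$-subsets of $[\Hsf]$. Put
\[
\Ksf':=\binom{\Hsf-1}{\rsf-1}=\frac{\rsf\Ksf}{\Hsf},
\qquad
\Ksf'':=\binom{\Hsf}{\rsf-1}.
\]
The set $\Uc_h$ of users attached to relay $h$ has size $\Ksf'$.

Each user stores at most $\Msf\Bsf$ bits computed from the files, and the
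relays store nothing. Then the demands
$(d_1,\ldots,d_\Ksf)\in[\Nsf]^\Ksf$ are announced. A pair $(\Msf,\Rsf)$
is {\it achievable} if there is a placement such that, for all demands, at
most $\Rsf\Bsf$ bits per link let every user $k$ recover $F_{d_k}$, with
error probability tending to zero as $\Bsf\to\infty$. As usual, $\Bsf$ may
be taken divisible by any fixed integer. The optimal {\it max-link load}
$\Rsf^\star$ is the infimum of the achievable $\Rsf$ at a given $\Msf$.

Following~\cite{wjpt}, we say that a pair has {\it coded caching gain} $g$
if it lies on the line
\begin{equation}
\Rsf=\frac{\Ksf}{\Hsf g}\Big(1-\frac{\Msf}{\Nsf}\Big).
\label{eq:line}
\end{equation}
Splitting the files between two schemes ({\it memory sharing}) shows that
convex combinations of achievable pairs are achievable. The pair
$(\Nsf,0)$ is achievable and lies on~\eqref{eq:line}. Hence a gain
achieved at one cache size is achieved at every larger size up to $\Nsf$.

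\subsection{Main Results}
The first theorem is stated in~\cite{wjpt} for $g\ge2$; our proof needs no
change for $g=1$.

\begin{thm}[{\cite[Thm.~1]{wjpt}}]
\label{thm:main}
Let $g\in[\Ksf']$ and $q:=\Ksf'-g+1$. The load~\eqref{eq:line} is
achievable with cache size
\begin{equation}
\Msf=\Nsf\,\frac{\binom{\Ksf''-\rsf}{q}}
{\binom{\Ksf''-\rsf}{q}+\rsf\binom{\Ksf'-1}{q-1}}.
\label{eq:memory}
\end{equation}
Every point on the lower convex envelope of these pairs is achievable as
well.
\end{thm}

\begin{thm}[{\cite[Thm.~2]{wjpt}, \cite[Thm.~5]{ywy}}]
\label{thm:opt}
If $1-\frac{\Hsf-\rsf+1}{\Ksf}\le\frac{\Msf}{\Nsf}\le1$, then
$\Rsf^\star=(1-\Msf/\Nsf)/\rsf$.
\end{thm}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:opt}]
{\it Converse.} We repeat the cut-set argument of~\cite{man,ji}. Let one
user request each of the $\Nsf$ files in turn. Its cache and the
$\Nsf\rsf$ messages it receives allow it to decode the whole library. By
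Fano's inequality,
$\Nsf\Bsf\le\Msf\Bsf+\Nsf\rsf\Rsf\Bsf+o(\Bsf)$, so
$\Rsf\ge(1-\Msf/\Nsf)/\rsf$.

{\it Achievability.} Take $g=\Ksf'$ in Thm.~\ref{thm:main}.
Then~\eqref{eq:line} reads $\Rsf=(1-\Msf/\Nsf)/\rsf$,
and~\eqref{eq:memory} gives
$\Msf/\Nsf=1-\rsf/\Ksf''=1-(\Hsf-\rsf+1)/\Ksf$. Memory sharing covers the
larger cache sizes.
\end{IEEEproof}

\section{Proof of Thm.~\ref{thm:main}}
\label{sec:proof}

\subsection{The Shared-Link Scheme~\cite{man}}
\label{sub:man}
We recall the MAN scheme, indexing each symbol by the users that do
{\it not} store it. Let $\Ksf'$ users have distinct names, which form a
set $\Nc$. For each file $i$ and each $q$-subset $\Qc\subseteq\Nc$, let
$f_{i,\Qc}$ be a bit string. These symbols have a common length and are
otherwise arbitrary.

The user named $\Yc$ stores all $f_{i,\Qc}$ with $\Yc\notin\Qc$. Writing
$d(\Yc)$ for its demand, the server broadcasts the $\binom{\Ksf'}{q-1}$
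symbols
\[
W_\Sc=\bigoplus_{\Yc\in\Nc\setminus\Sc}f_{d(\Yc),\,\Sc\cup\{\Yc\}},
\qquad \Sc\subseteq\Nc,\ |\Sc|=q-1.
\]
If $\Yc\in\Qc$, user $\Yc$ has stored every term of
$W_{\Qc\setminus\{\Yc\}}$ except $f_{d(\Yc),\Qc}$. It therefore obtains
the $\binom{\Ksf'-1}{q-1}$ symbols of its requested file whose index
contains its name.

\subsection{Caching Scheme for Every $g\in[\Ksf']$}
\label{sub:scheme}
A {\it name} is one of the $\Ksf''$ subsets of $[\Hsf]$ of size $\rsf-1$,
and an {\it index} is a set of $q$ names. Relay $h$ calls user
$k\in\Uc_h$ by the name $\Hc_k\setminus\{h\}$. Thus each user has $\rsf$
different names, one per relay. The $\Ksf'$ users of relay $h$ get
distinct names there, and these form the set $\Nc_h$ of names that do not
contain $h$. For $h\in\Hc_k$,
\begin{equation}
\text{the only name of user $k$ in $\Nc_h$ is $\Hc_k\setminus\{h\}$,}
\label{eq:key}
\end{equation}
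because all its other names contain $h$.

Each file $F_i$ will have one symbol $f_{i,\Qc}$ per index $\Qc$. The
scheme is that {\it each relay $h$ runs the MAN scheme with
$\Nc=\Nc_h$}.

\paragraph*{Placement phase}
User $k$ stores, once, every symbol that any of its $\rsf$ MAN schemes
tells it to store. Let $\Cc_k$ be the set of indices of these symbols, and
put
\[
\Csf:=|\Cc_k|,\qquad \Dsf:=\rsf\binom{\Ksf'-1}{q-1}.
\]
Permuting the relays shows that $\Csf$ does not depend on $k$.

The symbols come from a Reed--Solomon code. Take $\Bsf=m(\Csf+\Dsf)$ with
$2^m\ge\binom{\Ksf''}{q}$, and give the indices distinct points
$\alpha_\Qc\in\mathbb F_{2^m}$. Read $F_i$ as a polynomial over
$\mathbb F_{2^m}$ of degree less than $\Csf+\Dsf$, and set
$f_{i,\Qc}:=F_i(\alpha_\Qc)$. The cache size is then
$\Msf=\Nsf\Csf/(\Csf+\Dsf)$.

\paragraph*{Delivery phase}
The server sends each relay its MAN broadcast, and the relay copies it to
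all its users. User $k$ now has $\Csf$ stored and $\Dsf$ delivered symbols
of $F_{d_k}$. By~\eqref{eq:key}, a stored index contains no name of $k$,
whereas an index delivered by relay $h$ contains exactly one, namely
$\Hc_k\setminus\{h\}$. An index thus reveals whether it came from the
cache and, if not, from which relay. So the $\Csf+\Dsf$ indices are
distinct, and user $k$ recovers $F_{d_k}$ by interpolation.

\paragraph*{Max-link load}
Every link carries
\[
\binom{\Ksf'}{q-1}=\frac{\Ksf'}{g}\binom{\Ksf'-1}{q-1}
=\frac{\Ksf}{\Hsf g}\,\Dsf
\]
symbols of $\Bsf/(\Csf+\Dsf)$ bits. Since
$\Dsf/(\Csf+\Dsf)=1-\Msf/\Nsf$, the gain is $g$. Finally, the stored
indices avoid the $\rsf$ names of $k$, so
\[
\Csf\le\binom{\Ksf''-\rsf}{q}.
\]
The cache size is therefore at most~\eqref{eq:memory}. Memory sharing
gives the pairs in Thm.~\ref{thm:main} and their lower convex envelope.
\hfill$\blacksquare$

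\begin{example}[$\Hsf=4$, $\rsf=2$, $g=2$]
These are the parameters of~\cite[Example~2]{wjpt}. A name is a single
relay and an index is a pair of relays. Consider the user attached to
relays $1$ and $2$. Relay $1$ calls it $2$, has it store index $34$, and
delivers $23$ and $24$. Relay $2$ calls it $1$, also has it store $34$,
and delivers $13$ and $14$. Hence $\Csf=1$, $\Dsf=4$ and
$(\Msf,\Rsf)=(\Nsf/5,3/5)$. With separate symbols at the two relays, as
in~\cite{zy}, the same gain would cost $\Msf=\Nsf/3$.
\end{example}

\begin{rem}[Comparison with the original proof]
In~\cite[Sec.~III-C]{wjpt}, the caches are prescribed through unions of
the sets of users common to $\rsf-1$ relays. For each user, all indices
are then sorted into three classes (cached, delivered and ignored), and
the second class is characterized and counted. Next, an index is built for
each triple of user, relay and multicast group. That index is shown to be
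cached by the rest of the group and to belong to the second class, and the
indices so built are shown to exhaust the class.

Above, the side information for each message is present by the definition
of $\Cc_k$, and the number of delivered symbols is read off from the MAN
scheme. Indices that a user's relays do not handle are never examined, so
there is no class to characterize or exhaust. The binomial coefficient
$\binom{\Ksf''-\rsf}{q}$ enters only at the end, as an upper bound on
$\Csf$.
\end{rem}

\section{Further Improvement for Thm.~\ref{thm:main}}
\label{sec:improve}
In~\cite[Thm.~3]{wjpt}, the coefficient $\binom{\Ksf''-\rsf}{q}$
in~\eqref{eq:memory} is lowered to the number $\Gsf$ of indices that
contain no name of a given user and whose names do not cover $[\Hsf]$.
This discards the symbols that no relay uses. Our user also does without
the symbols used only by relays to which it is not attached. (For shared
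links, removing unused cache content by MDS coding is studied
in~\cite{zcwzc}.) Evaluating $\Csf$ gives the following bound.

\begin{thm}
\label{thm:exact}
Let $g\in[\Ksf']$, $q:=\Ksf'-g+1$, and
\[
\Lsf:=\sum_{j=1}^{\rsf}(-1)^{j-1}\binom{\rsf}{j}
\binom{\binom{\Hsf-j}{\rsf-1}}{q}.
\]
The load~\eqref{eq:line} is achievable with cache size
\[
\Msf=\Nsf\left(1-\frac{\rsf}{\Lsf}\binom{\Ksf'-1}{q-1}\right).
\]
This is at most the size used for gain $g$ in~\cite[Thm.~3]{wjpt}, and at
most the size $\Nsf(g-1)/\Ksf'$ used for gain $g$ in~\cite{zy}.
\end{thm}

\begin{IEEEproof}
In Section~\ref{sub:scheme}, the $\Csf+\Dsf$ indices that user $k$ ends up
with are those contained in $\Nc_h$ for some $h\in\Hc_k$. Any $j$ of the
sets $\Nc_h$ have $\binom{\Hsf-j}{\rsf-1}$ names in common, so
inclusion--exclusion gives $\Csf+\Dsf=\Lsf$. This proves the formula for
$\Msf$.

An index in $\Cc_k$ contains no name of $k$, and some relay is missing
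from all its names. Hence $\Csf\le\Gsf$. Also, each of the $\rsf$ relays
asks the user to store $\binom{\Ksf'-1}{q}$ indices, so
$\Csf\le\rsf\binom{\Ksf'-1}{q}$ and
\[
\frac{\Msf}{\Nsf}=\frac{\Csf}{\Csf+\Dsf}
\le\frac{\binom{\Ksf'-1}{q}}{\binom{\Ksf'}{q}}
=\frac{g-1}{\Ksf'}.
\]
Both comparisons follow.
\end{IEEEproof}

\begin{example}[$\Hsf=6$, $\rsf=3$, $g=8$]
Here $\Ksf'=10$, $\Ksf''=15$, $q=3$, $\Dsf=108$ and
$\Lsf=360-60+1=301$, so $\Csf=193$. There are $\binom{12}{3}=220$ indices
with no name of user $k$. Those that cover all six relays are the $3!$
perfect matchings between $\Hc_k$ and its complement, so $\Gsf=214$. The
cache sizes for gain $8$ compare as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Scheme & $\Msf/\Nsf$\\
\hline
\cite{zy} & $7/10=0.700$\\
\cite[Thm.~1]{wjpt} & $220/328\approx0.671$\\
\cite[Thm.~3]{wjpt} & $214/322\approx0.665$\\
Thm.~\ref{thm:exact} above & $193/301\approx0.641$\\
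\hline
\end{tabular}
\end{center}
\end{example}

\end{document}
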